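# Estimating the Mean Load of $M/M/1$ Queues from Busy-Period Maxima, and the Zeros of the Zeta Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ independent $M/M/1$ queues has a load drawn from an arbitrary unknown distribution on $(0,1)$, and reports only its maximum length $L$ during one busy period. We ask how well the mean load can be estimated. For a single queue, the only unbiased estimator of the load is $1-M(L)$, where $M$ is the Mertens function. For $n$ queues, we determine the minimax mean squared error $R_n$, up to a factor $\exp O\bigl((\log\log n)^2\bigr)$, in terms of the zeros of the Riemann zeta function of height at most $(\log n)/\pi$. In particular, $R_n=n^{-1+o(1)}$ if and only if the Riemann hypothesis holds. We also show that $nR_n/\log n$ tends to the (possibly infinite) sum $\sum_\rho|\rho\,\zeta'(\rho)|^{-2}$ if the Riemann hypothesis holds and the zeros are simple, and tends to infinity otherwise. The limit is finite if and only if the weak Mertens conjecture holds.

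**Keywords:** Queueing theory, Lambert series, minimax estimation, Riemann hypothesis.

**Subject Classification:** 60K25, 62C20, 11M26

## 1. Introduction

Consider an $M/M/1$ queue whose load (the arrival rate divided by the service rate) is $\lambda<1$. Let $L$ be the largest number of customers present, including the one in service, during a busy period. Its distribution is classical:
$$\Pr[L\ge m]=\frac{(1-\lambda)\,\lambda^{m-1}}{1-\lambda^m}\tag{1.1}$$
(see for example Cohen [C, pp. 191–193]). Eschenfeldt, Gross and Pippenger [E] observed that (1.1) expresses the moments of $L$ through Lambert series, and obtained their complete expansions as $\lambda\to1$. The values $\zeta(2),\zeta(3),\ldots$ of the Riemann zeta function appear in the leading terms.

Our goal is to answer the inverse question: how much does $L$ reveal about $\lambda$? Suppose that $n$ independent queues have loads drawn independently from an unknown distribution $G$ on $(0,1)$. We see one busy-period maximum from each, say $L_1,\ldots,L_n$, and wish to estimate the mean load $\theta(G)=\int\lambda\,dG$. The best accuracy that can be guaranteed is the minimax risk
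$$R_n=\inf_{\hat\theta}\,\sup_G\ \mathrm{Ex}\Bigl[\bigl(\hat\theta(L_1,\ldots,L_n)-\theta(G)\bigr)^2\Bigr],$$
where $\hat\theta$ ranges over all estimators and $G$ over all distributions on $(0,1)$. If the loads were known to be equal, the risk would be $O(1/n)$, because $\Pr[L=1]=1/(1+\lambda)$. We shall see that without this knowledge the risk is governed by the *zeros* of the zeta function. Inference for queues has a large literature (see for example Asanjarani, Nazarathy and Taylor [A2]), but we know of no earlier treatment of this question.

Let $\mu$ be the Möbius function and $M(x)=\sum_{m\le x}\mu(m)$ the Mertens function. In Section 2, we shall show that
$$\mathrm{Ex}[1-M(L)]=\lambda\qquad(0<\lambda<1),\tag{1.2}$$
and that no other function of $L$ has this property.

Write $\rho=\beta+i\gamma$ for a non-trivial zero of $\zeta$, and put
$$W(n)=\max\bigl\{(2\beta-1)(\log n-\pi|\gamma|)\ :\ \beta\ge\tfrac12,\ \pi|\gamma|\le\log n\bigr\},$$
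with $W(n)=0$ if there is no such zero. In Sections 3 and 4, we shall prove, with no unproved hypothesis, that
$$\log(nR_n)=W(n)+O\bigl((\log\log n)^2\bigr)\qquad(n\to\infty).\tag{1.3}$$
If $\Theta$ is the supremum of the real parts of the zeros, then $W(n)/\log n\to2\Theta-1$, so that
$$R_n=n^{-2(1-\Theta)+o(1)}.\tag{1.4}$$
Thus *the Riemann hypothesis holds if and only if $R_n=n^{-1+o(1)}$.* The bound $\Theta\le7/8$ in a recent preprint of OpenAI [O] (see also Liu [L]), which our proofs do not use, gives $R_n\le n^{-1/4+o(1)}$.

Formula (1.3) says more than (1.4), since it shows that a zero of height $\gamma$ contributes to the main term only when $n\ge e^{\pi|\gamma|}$. For the lowest zero this threshold is about $2\cdot10^{19}$, and we make no claim about practical sample sizes.

In Section 5, we shall refine (1.3) at the scale $(\log n)/n$. Define
$$\kappa=\sum_\rho\frac1{|\rho\,\zeta'(\rho)|^2}\in(0,\infty]$$
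if the Riemann hypothesis holds and all the zeros are simple, and $\kappa=\infty$ otherwise. We shall prove, again with no unproved hypothesis, that
$$\lim_{n\to\infty}\frac{nR_n}{\log n}=\kappa.\tag{1.5}$$
In particular, the rate $1/n$ is unattainable wherever the zeros lie. When $\kappa<\infty$, a truncation of the estimator in (1.2) attains the limit.

The weak Mertens conjecture asserts that $\int_1^XM(x)^2x^{-2}\,dx=O(\log X)$. It is known to imply $\kappa<\infty$ (see Titchmarsh [T, §14.29]). To obtain (1.5) we shall prove the converse, in the form
$$\int_1^X\frac{M(x)^2}{x^2}\,dx\sim\kappa\log X\qquad\text{if }\kappa<\infty.\tag{1.6}$$
Thus *$R_n=O\bigl((\log n)/n\bigr)$ if and only if the weak Mertens conjecture holds.* Ng [N] proved the asymptotic formula in (1.6) assuming the Riemann hypothesis and $\sum_{0<\gamma\le T}|\zeta'(\rho)|^{-2}=O(T)$. Akbary, Ng and Shahabi [A1] relaxed the last bound to $O(T^c)$ with $c<3-\sqrt3$; see also Meng [M] for related results under bounds of this type.

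Several of our tools are borrowed. The role of the zeros of $\zeta$ in inverting the Lambert kernel is familiar from Tauberian theory (see Wiener [W]). Criteria for the Riemann hypothesis by smoothed Möbius sums go back to Riesz (see Báez-Duarte [B1]), and the relation between the size of $M(x)$ and the zeros is studied by Pintz [P1]. The weights $1/\bigl(m(m+1)\bigr)$, which form the distribution of $L$ at $\lambda=1$, also occur in Bagchi's version [B2] of the Nyman–Beurling criterion.

On the statistical side, the reduction of a minimax problem to an extremal problem for measures is due to Donoho and Liu [D]. Polyanskiy and Wu [P2] developed it through convex duality and solved such extremal problems by complex analysis. Section 4 follows their strategy.

Throughout, $s=\sigma+it$, the notation $f\ll g$ means $f=O(g)$, and $\|\nu\|$ is the total variation of a signed measure $\nu$.

## 2. The Unbiased Estimator

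In this section, we shall prove (1.2) and record some elementary bounds. Write $[m]=1+\lambda+\cdots+\lambda^{m-1}$. By (1.1),
$$p_m(\lambda):=\Pr[L=m]=\frac{\lambda^{m-1}}{[m]\,[m+1]}\le\frac1{m^2},\tag{2.1}$$
where the inequality holds because $[m+1]\ge[m]\ge m\lambda^{(m-1)/2}$.

Since $\sum_{d\mid k}\mu(d)$ vanishes for $k>1$, we have
$$\mathrm{Ex}[M(L)]=\sum_{m\ge1}\mu(m)\Pr[L\ge m]=\frac{1-\lambda}{\lambda}\sum_{m\ge1}\frac{\mu(m)\lambda^m}{1-\lambda^m}=1-\lambda\tag{2.2}$$
(for this Lambert series, see for example Hardy and Wright [H, §17.10]). This is (1.2).

For uniqueness, suppose that $\sum f(m)p_m(\lambda)$ converges absolutely to $0$ for every $\lambda\in(0,1)$, and that $k$ is the least integer with $f(k)\ne0$. We have $(1-\lambda)^2\lambda^{m-1}\le p_m(\lambda)\le\lambda^{m-1}$, so $\sum|f(m)|2^{-m}<\infty$. Dividing the series by $\lambda^{k-1}$ and letting $\lambda\to0$ gives $f(k)=0$, a contradiction.

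The arithmetic here is peculiar to the maximum. If we observe instead the number $S$ of customers served in the busy period, then $y=\mathrm{Ex}[z^S]$ satisfies $z=(1+\lambda)y-\lambda y^2$. Hence $\mathrm{Ex}[1/(S+1)]=\int_0^1y\,dz=\frac12-\frac\lambda6$. The estimator $3-6/(S+1)$ is therefore bounded and unbiased, and averaging it gives risk $O(1/n)$.

Both of our upper bounds will come from the following observation. If $|\mathrm{Ex}[f(L)]-(1-\lambda)|\le b$ for all $\lambda\in(0,1)$, then by (2.1) the estimator $1-\frac1n\sum_if(L_i)$ has risk at most
$$b^2+\frac1n\sum_{m\ge1}\frac{f(m)^2}{m^2}.\tag{2.3}$$

For the lower bounds, we may allow $G$ to have an atom at $\lambda=1$, where $\Pr[L\ge m]=1/m$. Indeed, we may assume that estimators take values in $[0,1]$, and by (2.1) the distribution of $L$ is continuous in total variation at $\lambda=1$. Moving such an atom slightly to the left therefore changes the risk of any estimator by arbitrarily little.

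It is convenient to use the parameter $h=\log(1/\lambda)$, for which
$$\Pr[L\ge m]=\frac{e^h-1}{e^{mh}-1}.$$
We identify measures in $\lambda$ with their images in $h$.

## 3. The Lower Bounds

In this section, we shall prove the lower bounds in (1.3) and (1.5). The idea is that each zero of $\zeta$ gives a perturbation of $G$ that moves the mean load but hardly moves the distribution of $L$.

We use the van Trees inequality in the following form (see Gill and Levit [G], with a squared-cosine prior). Suppose that $n$ independent observations come from a smooth family indexed by $\tau\in[-r,r]$, with Fisher information at most $I$ per observation. Then every estimator of $\tau$ has maximum mean squared error at least $1/(nI+\pi^2/r^2)$.

Let $Z$ be a finite non-empty set of zeros with $\beta\ge\frac12$, closed under conjugation, and let $a_\rho=a_{\bar\rho}>0$ for $\rho\in Z$. Let $V$ be a real random variable for which $\Phi(z)=\mathrm{Ex}[e^{zV}]$ is finite for all $z$. Define
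$$\psi(h)=\Pr\Bigl[V>\log\frac1h\Bigr]\sum_{\rho\in Z}\frac{a_\rho h^\rho}{\Gamma(\rho)},\qquad\Psi(s)=\sum_{\rho\in Z}\frac{a_\rho}{\Gamma(\rho)}\,\frac{\Phi(s-\rho)}{s-\rho},$$
and
$$A=\int_0^\infty\psi(h)e^{-h}\frac{dh}h,\qquad B=\sum_{\rho\in Z}\frac{a_\rho}{|\Gamma(\rho)|}\frac{\Phi(1-\beta)}{1-\beta},\qquad J=\frac1{2\pi}\int_{\sigma=1/2}\bigl|\Gamma(s+1)\zeta(s)\Psi(s)\bigr|^2dt.$$

*Proposition 1:* For $0<\eta<1$,
$$R_n\ge\frac{A^2}{nJ/(1-\eta)+(2\pi B/\eta)^2}.\tag{3.1}$$

*Proof.* The function $\psi$ is real and not identically zero. The substitution $h=e^{-v}$ gives
$$\int_0^\infty\psi(h)h^{-s-1}\,dh=\Psi(s)\quad\Bigl(\sigma>\max_Z\beta\Bigr),\qquad\int_0^\infty|\psi(h)|h^{-2}\,dh\le B,$$
the first integral converging absolutely. Let $\nu$ be the signed measure with density $\psi(h)/\bigl(h(e^h-1)\bigr)$ on $h>0$, and with an atom at $h=0$ that makes its total mass zero. Then $0<\|\nu\|\le2B$.

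Let $G^*$ be the unit mass at $h=0$. For $|\tau|\le\eta/(2B)$, the measure
$$G_\tau=(1-\eta)G^*+\eta\frac{|\nu|}{\|\nu\|}+\tau\nu$$
is a probability distribution. Since $\int(1-e^{-h})\,d\nu=A$, we have $\theta(G_\tau)=\theta(G_0)-\tau A$.

Under $G_\tau$, the probability that $L=m$ is at least $(1-\eta)/\bigl(m(m+1)\bigr)$, and it is affine in $\tau$ with slope $d_m=\int p_m\,d\nu$. The Fisher information is therefore at most $(1-\eta)^{-1}\sum m(m+1)d_m^2$. By the van Trees inequality, it suffices to show that $\sum m(m+1)d_m^2\le J$.

Put
$$U(x)=\int_0^\infty\psi(h)\Bigl(\frac1{e^{xh}-1}-\frac1{xh}\Bigr)\frac{dh}h,$$
so that $|U(x)|\le B/x$. The quantity $\int\Pr[L\ge m]\,d\nu$ differs from $U(m)$ by a constant multiple of $1/m$, and it vanishes at $m=1$. It therefore equals $U(m)-U(1)/m$. With $e_m=U(m)-U(m+1)$, we have $d_m=e_m-U(1)/\bigl(m(m+1)\bigr)$ and $\sum e_m=U(1)$. Hence
$$\sum_{m\ge1}m(m+1)d_m^2=\sum_{m\ge1}m(m+1)e_m^2-U(1)^2\le\int_0^\infty x^2U'(x)^2\,dx,$$
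by the Cauchy–Schwarz inequality on each interval $[m,m+1]$.

For $0<\sigma<1$, the Mellin transform of $1/(e^y-1)-1/y$ is $\Gamma(s)\zeta(s)$ [T, §2.7]. Taking $\max_Z\beta<c<1$, we obtain
$$U(x)=\frac1{2\pi i}\int_{\sigma=c}\Gamma(s)\zeta(s)\Psi(s)x^{-s}\,ds.$$
Every pole of $\Psi$ is cancelled by a zero of $\zeta$, and the integrand decays exponentially in $|t|$. We may therefore move the line to $\sigma=\frac12$. Plancherel's theorem then gives $\int_0^\infty x^2U'(x)^2\,dx=J$. ∎

We first apply (3.1) to a fixed set $Z$ of zeros on the critical line, with fixed weights $a_\rho$. Let $y=\log n$, and let $V$ be uniform on $[0,y]$. Then $B\ll\sqrt n/y$. Since $\Pr[V\le\log(1/h)]$ vanishes for $h\ge1$ and is at most $\log(1/h)/y$ for $h<1$, we have $A=\sum a_\rho+O(1/y)$.

On the critical line,
$$\Gamma(s+1)\zeta(s)\Psi(s)=\sum_{\rho\in Z}a_\rho F_\rho(t)\,\Phi\bigl(i(t-\gamma)\bigr),\qquad F_\rho(t)=\frac{\Gamma(s+1)\zeta(s)}{\Gamma(\rho)(s-\rho)}.$$
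Each $F_\rho$ is bounded and continuous, with $F_\rho(\gamma)=\rho\,\zeta'(\rho)$. The function $y|\Phi(iu)|^2/(2\pi)$ is Fejér's kernel, which has integral $1$ and concentrates at $u=0$ as $y\to\infty$. The cross terms in $J$ are $O(y^{-2}\log y)$, because $|\Phi(iu)|\le\min\bigl(1,2/(y|u|)\bigr)$. Thus
$$yJ\to\sum_{\rho\in Z}a_\rho^2\,|\rho\,\zeta'(\rho)|^2,\qquad yB^2/n\to0.$$

If there is a multiple zero on the critical line, we take $Z=\{\rho,\bar\rho\}$, and (3.1) gives $nR_n/y\to\infty$. Otherwise we take $a_\rho=|\rho\,\zeta'(\rho)|^{-2}$, let $n\to\infty$, then let $\eta\to0$, and finally enlarge $Z$. In both cases
$$\liminf_{n\to\infty}\frac{nR_n}{\log n}\ge\sum_{\beta=1/2}\frac1{|\rho\,\zeta'(\rho)|^2},\tag{3.2}$$
where a multiple zero contributes $\infty$. Since there are zeros on the critical line, $nR_n\to\infty$.

We next apply (3.1) to a zero that may vary with $n$; all implied constants are now absolute. Suppose that $\beta\ge\frac12$, $\gamma>0$ and $T=ne^{-\pi\gamma}\ge1$. Take $Z=\{\rho,\bar\rho\}$ and $a_\rho=1$. Let $V$ be normal with mean $\log T$ and variance $2$, so that $\Phi(z)=T^ze^{z^2}$.

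Stirling's formula gives $|\Gamma(\rho)|\gg e^{-\pi\gamma/2}$. We have $A=\frac1{2\pi i}\int_{\sigma=1}\Gamma(s)\Psi(s)\,ds$. Moving the line to $\sigma=\frac14$ crosses two poles, each of residue $1$, so
$$A=2+O\Bigl(e^{\pi\gamma/2}\,T^{1/4-\beta}\int_{-\infty}^\infty e^{-\pi|t|/2-(t-\gamma)^2}dt\Bigr)=2+O(T^{-1/4}).$$
The classical zero-free region [T, Theorem 3.8] gives $1/(1-\beta)\ll\log\gamma$, so
$$B^2\ll e^{\pi\gamma}T^{2-2\beta}\log^2\gamma=nT^{1-2\beta}\log^2\gamma.$$
On the critical line we have $\zeta(s)/(s-\rho)\ll(1+|t|)^2$. This follows from the bound $\zeta(s)\ll(1+|t|)^2$, valid for $\sigma\ge-\frac12$ away from the pole, together with the maximum principle in the disc $|s-\rho|\le1$. Hence
$$J\ll e^{\pi\gamma}T^{1-2\beta}\int_{-\infty}^\infty(1+|t|)^6e^{-\pi|t|-2(t-\gamma)^2}dt\ll\gamma^6\,T^{1-2\beta}.$$

If $T$ exceeds a suitable absolute constant, (3.1) with $\eta=\frac12$ yields $nR_n\gg\gamma^{-6}T^{2\beta-1}$. For smaller $T$ and large $n$, the same bound follows from $nR_n\to\infty$. Maximizing over the zeros, we obtain
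$$\log(nR_n)\ge W(n)-6\log\log n-O(1).\tag{3.3}$$

## 4. The Order of the Risk

In this section, we shall complete the proof of (1.3), by showing that no perturbation does much better than those of Section 3.

*Proposition 2:* There is an absolute constant $C$ such that the following holds for all large $n$, with $Q=\exp\bigl(W(n)/2+C(\log\log n)^2\bigr)$. Let $\nu$ be a finitely supported signed measure on $0<\lambda<1$, and let $d_m=\int p_m\,d\nu$. If $\|\nu\|\le1$ and $\sum m^2d_m^2\le1/n$, then
$$\Bigl|\int(1-\lambda)\,d\nu\Bigr|\le Qn^{-1/2}.$$

*Proof.* For $\operatorname{Re}x>0$, put
$$D(x)=\int\frac{e^h-1}{e^{xh}-1}\,d\nu=D_1(x)+D_2(x),$$
where $D_1$ is the contribution from $h\le1$ and $D_2$ that from $h>1$. Bounding the integrand gives
$$|D(x)|\le\frac1{\operatorname{Re}x}\ \ (\operatorname{Re}x\ge1),\qquad|D_1(x)|\le\frac2{\operatorname{Re}x}\ \ (\operatorname{Re}x>0),\qquad|D_2(x)|\le e^{1-x}\ \ (x\ge1).\tag{4.1}$$
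At a positive integer $m$ we have $D(m)=\sum_{k\ge m}d_k$, so the Cauchy–Schwarz inequality gives
$$|D(m)|\le\sqrt{2/(nm)}.\tag{4.2}$$
By (2.2), the quantity to be estimated is $\sum_m\mu(m)D(m)$.

*Step 1: from integers to real numbers.* Put $N=\lceil\log n\rceil$ and $K=10N$. For real $x\ge K$, interpolate $D$ by a polynomial at the $2N$ integers $k$ with $\lfloor x\rfloor-N<k\le\lfloor x\rfloor+N$. The distances $|x-k|$ are bounded by $1,1,2,2,\ldots,N,N$. Their product is thus at most $N!^2$, even if one factor is omitted.

The denominator of each Lagrange basis polynomial has modulus $i!\,j!$ with $i+j=2N-1$, which is at least $N!\,(N-1)!$. Each basis polynomial therefore has modulus at most $N$ at $x$. By (4.2), the interpolating polynomial is $O\bigl(N^2(nx)^{-1/2}\bigr)$ at $x$.

The interpolation error is at most $N!^2\max|D^{(2N)}|/(2N)!$, the maximum being over $[x-N,x+N]$. On circles of radius $x/2$ centered in this interval, (4.1) gives $|D|\le3/x$. By Cauchy's estimate, the error is at most $(3/x)(2N/x)^{2N}\le3/(nx)$. Subtracting $D_2$, we conclude that
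$$D_1(x)\ll N^2(nx)^{-1/2}\qquad(x\ge K).\tag{4.3}$$

*Step 2: removing small $x$.* Define $g(x)=D_1(x)e^{-K^2/x}$. By (4.1) and (4.2),
$$\sum_{m\ge1}|D(m)-g(m)|\le\sum_{m\ge1}\sqrt{\frac2{nm}}\,\min\Bigl(1,\frac{K^2}m\Bigr)+\sum_{m\ge1}e^{1-m-K^2/m}\ll Nn^{-1/2},$$
where we have used $m+K^2/m\ge K+m/2$.

Because $\nu$ has finite support, $g$ decays faster than any power at both $0$ and $\infty$ in every sector $|\arg x|\le\phi<\pi/2$. Its Mellin transform $\hat g(s)=\int_0^\infty g(x)x^{s-1}dx$ is therefore entire, and decays exponentially in every vertical strip. Mellin inversion now gives
$$\int(1-\lambda)\,d\nu=\frac1{2\pi i}\int_{\sigma=2}\frac{\hat g(s)}{\zeta(s)}\,ds+O(Nn^{-1/2}).\tag{4.4}$$

*Step 3: bounds for $\hat g$ that are uniform in $\nu$.* Using (4.3) on $[K,n]$ and (4.1) elsewhere, we have
$$\hat g(\tfrac12+it)\ll\int_0^K\frac{e^{-K^2/x}}{x^{3/2}}\,dx+\frac{N^2}{\sqrt n}\int_K^n\frac{dx}x+\int_n^\infty\frac{dx}{x^{3/2}}\ll N^3n^{-1/2}.\tag{4.5}$$

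For $\frac12\le\sigma<1$, let $\phi=\pi/2-1/(1+|t|)$, and rotate the path of integration to $\arg x=\pm\phi$, with the sign of $t$. By (4.1),
$$|\hat g(s)|\le\frac{2e^{-\phi|t|}}{\cos\phi}\int_0^\infty r^{\sigma-2}e^{-K^2(\cos\phi)/r}\,dr=\frac{2e^{-\phi|t|}}{\cos\phi}\,\Gamma(1-\sigma)\,(K^2\cos\phi)^{\sigma-1}.$$
Thus
$$\hat g(s)\ll\frac{(1+|t|)^2e^{-\pi|t|/2}}{1-\sigma}.\tag{4.6}$$

Now fix $s_0=\sigma_0+it_0$ with $\frac12\le\sigma_0\le1-1/N$ and $\pi|t_0|\le\log n$. Put $T=ne^{-\pi|t_0|}$, so that $1\le T\le n$. The function $\hat g(s)e^{(s-s_0)^2}$ is bounded in the strip $\frac12\le\sigma\le1-1/N$. It is $O(N^3n^{-1/2})$ on the left edge by (4.5), and $O(N^3n^{-1/2}T^{1/2})$ on the right edge by (4.6). Since $T^{1/N}\le e$, the three-lines theorem yields
$$\hat g(s_0)\ll N^3n^{-1/2}\bigl(ne^{-\pi|t_0|}\bigr)^{\sigma_0-1/2}.\tag{4.7}$$

*Step 4: a contour just to the right of the zeros.* Let $\Theta(u)$ be the maximum of $\frac12$ and the real parts of the zeros with $|\gamma|\le u$. Let $\mathcal C$ consist of the vertical segments
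$$\sigma=\Theta(j+2)+\frac1{N+j},\qquad j\le|t|\le j+1\qquad(j=0,1,2,\ldots),$$
joined by horizontal segments. For large $n$, the classical zero-free region shows that on $\mathcal C$
$$1-\sigma\gg\frac1{\log(|t|+4)},\qquad\sigma\le\Theta(|t|+2)+\frac1N.\tag{4.8}$$

There are no zeros on or to the right of $\mathcal C$. Moreover, if $s$ lies on or to the right of $\mathcal C$, every zero with $|t-\gamma|\le1$ satisfies $|s-\rho|\ge1/(N+|t|)$. For $|t|\ge2$ and $\frac12\le\sigma\le2$, there are $O(\log|t|)$ such zeros, and
$$\log|\zeta(s)|=\sum_{|t-\gamma|\le1}\log|s-\rho|+O(\log|t|)$$
[T, Theorems 9.2 and 9.6(B)]. For $|t|\le2$, the function $1/\zeta$ is bounded in this strip. Hence, on $\mathcal C$ and between $\mathcal C$ and the line $\sigma=2$,
$$1/|\zeta(s)|\le\exp\Bigl(O\bigl(\log(|t|+4)\,\log(N+|t|)\bigr)\Bigr).\tag{4.9}$$
Since $\hat g$ decays exponentially, we may move the integral in (4.4) to $\mathcal C$.

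On the part of $\mathcal C$ with $\pi|t|>\log n$, formulas (4.6), (4.8) and (4.9) bound the integrand by $\exp\bigl(-\pi|t|/2+O(\log^2|t|)\bigr)$. This part contributes at most $n^{-1/2}\exp O\bigl((\log\log n)^2\bigr)$.

The remaining part has length $O(N)$. On it, $1/|\zeta|\le\exp O\bigl((\log\log n)^2\bigr)$, and $\sigma\le1-1/N$ by (4.8), so (4.7) applies. Either $\Theta(|t|+2)=\frac12$, or $\Theta(|t|+2)$ is the real part of a zero with $|\gamma|\le|t|+2$. For such a zero, $\log n-\pi|t|\le\log n-\pi|\gamma|+2\pi$. In both cases (4.8) gives
$$(\sigma-\tfrac12)(\log n-\pi|t|)\le\tfrac12W(n)+\pi+1.$$
This part therefore contributes at most $n^{-1/2}\exp\bigl(W(n)/2+O((\log\log n)^2)\bigr)$. ∎

To obtain an estimator from Proposition 2, consider all pairs $(\nu,d)$, where $\nu$ is a finitely supported signed measure on $(0,1)$ and $d$ is any real sequence with $\sum m^2d_m^2<\infty$. Give this space the norm
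$$n^{-1/2}\|\nu\|+\Bigl(\sum_{m\ge1}m^2d_m^2\Bigr)^{1/2}.$$
On the subspace where $d_m=\int p_m\,d\nu$ for all $m$, the functional $\int(1-\lambda)\,d\nu$ has norm at most $Q$, by Proposition 2 and homogeneity.

By the Hahn–Banach theorem, this functional extends to the whole space with the same bound. The extension has the form $\int b\,d\nu+\sum f(m)d_m$, where
$$\sup_\lambda|b(\lambda)|\le Qn^{-1/2},\qquad\sum_{m\ge1}\frac{f(m)^2}{m^2}\le Q^2.$$
Taking $\nu$ to be the unit mass at $\lambda$ gives $1-\lambda=b(\lambda)+\mathrm{Ex}[f(L)]$. Then (2.3) gives $R_n\le2Q^2/n$. Together with (3.3), this proves (1.3).

## 5. The Leading Constant

In this section, we shall prove (1.5) and (1.6). If the Riemann hypothesis fails, then $nR_n/\log n\to\infty$ by (3.3). If it holds, the right-hand side of (3.2) is $\kappa$. Thus in all cases
$$\liminf_{n\to\infty}\frac{nR_n}{\log n}\ge\kappa.\tag{5.1}$$
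For the upper bound we may assume that $\kappa<\infty$, so that all the zeros are simple and lie on the critical line.

*Proposition 3:* If $\kappa<\infty$, then $\int_1^XM(x)^2x^{-2}\,dx\sim\kappa\log X$ as $X\to\infty$.

*Proof.* We first bound $1/\zeta$ between two consecutive zeros in terms of those two zeros alone. Put $P(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)$. Hadamard's product [T, §2.12] gives
$$\Xi(z):=P(\tfrac12+iz)\,\zeta(\tfrac12+iz)=\Xi(0)\prod_{\gamma>0}\Bigl(1-\frac{z^2}{\gamma^2}\Bigr).$$
Let $\rho,\rho'$ be zeros with consecutive ordinates $\gamma<\gamma'$, and put $H(z)=\Xi(z)/\bigl((z-\gamma)(z-\gamma')\bigr)$.

The function $H$ is a locally uniform limit of polynomials whose zeros are real and lie outside $[\gamma,\gamma']$. Hence $|H(t-i\delta)|\ge|H(t)|$ for real $t$ and $\delta$, and $\log|H|$ is concave on $[\gamma,\gamma']$. For $t$ in this interval, it follows that
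$$|H(t-i\delta)|\ge\min\bigl(|H(\gamma)|,|H(\gamma')|\bigr)=\frac{\min\bigl(|\Xi'(\gamma)|,|\Xi'(\gamma')|\bigr)}{\gamma'-\gamma}.$$
With $z=t-i\delta$ and $0<\delta\le\frac14$, this says that
$$\frac1{|\Xi(z)|}\le\max\Bigl(\frac1{|\Xi'(\gamma)|},\frac1{|\Xi'(\gamma')|}\Bigr)\,\Bigl|\frac1{z-\gamma}-\frac1{z-\gamma'}\Bigr|.$$

The gaps $\gamma'-\gamma$ are bounded, by the Riemann–von Mangoldt formula [T, Theorem 9.4]. For $s=\frac12+\delta+it$, Stirling's formula therefore gives $|P(s)/s|\ll(2+|t|)^{\delta/2}|P(\rho)/\rho|$, and likewise with $\rho'$. Also $|\Xi'(\gamma)|=|P(\rho)\zeta'(\rho)|$. Writing $k_\rho=|\rho\,\zeta'(\rho)|^{-2}$, we obtain
$$\frac1{|s\,\zeta(s)|^2}\ll(2+|t|)^\delta\,(k_\rho+k_{\rho'})\Bigl(\frac1{|s-\rho|^2}+\frac1{|s-\rho'|^2}\Bigr)\qquad(\gamma\le t\le\gamma'),\tag{5.2}$$
with an absolute implied constant.

To absorb the factor $(2+|t|)^\delta$, we smooth $M$ slightly. Let
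$$M_X(x)=X\int_0^{1/X}M(xe^{-v})\,dv,\qquad w(z)=\frac{1-e^{-z}}z.$$
The Riemann hypothesis gives $M(x)\ll_\epsilon x^{1/2+\epsilon}$ [T, §14.25]. Thus, for $\sigma>\frac12$,
$$\int_1^\infty M_X(x)x^{-s-1}\,dx=\frac{w(s/X)}{s\,\zeta(s)}.$$
Fix $a>0$ and put $\delta=a/(2\log X)$. For large $X$, Plancherel's theorem gives
$$\frac1{\log X}\int_1^\infty\frac{M_X(x)^2}{x^2}\,x^{-a/\log X}\,dx=\frac1a\cdot\frac\delta\pi\int_{\sigma=1/2+\delta}\frac{|w(s/X)|^2}{|s\,\zeta(s)|^2}\,dt.\tag{5.3}$$

Since $|w(s/X)|\le\min(1,2X/|t|)$, the product $|w(s/X)|^2(2+|t|)^\delta$ is bounded by a constant depending only on $a$. We also have $(\delta/\pi)\int_{-\infty}^\infty|s-\rho|^{-2}\,dt=1$. By (5.2), the interval $[\gamma,\gamma']$ therefore contributes $O_a(k_\rho+k_{\rho'})$ to the right-hand side of (5.3), uniformly in $X$.

For a fixed interval, this contribution tends to $(k_\rho+k_{\rho'})/(2a)$ as $X\to\infty$. Indeed, $w(s/X)\to1$, the zeros are simple, and half of the Poisson kernel at each endpoint lies inside the interval. Since $\sum k_\rho<\infty$, dominated convergence shows that (5.3) tends to $\kappa/a$.

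Under the substitution $x=X^v$, the left-hand side of (5.3) is the Laplace transform, at $a$, of a positive measure on $v\ge0$ that does not depend on $a$. The limit $\kappa/a$ is the transform of $\kappa\,dv$. By the continuity theorem for Laplace transforms (see Feller [F, §XIII.1, Theorem 2a]), the measure of $[0,1]$ tends to $\kappa$. That is,
$$\int_1^X\frac{M_X(x)^2}{x^2}\,dx\sim\kappa\log X.$$
Finally, $|M_X(x)-M(x)|\le2$ for $x\le X$. The difference thus has norm at most $2$ in $L^2([1,X],x^{-2}dx)$, and we may replace $M_X$ by $M$. ∎

This proves (1.6). Since $M$ is constant on each interval $[m,m+1)$, we also have $\sum_{m\le X}M(m)^2/m^2\sim\kappa\log X$.

Take $X=n\log n$, and let $f(m)=M(m)$ for $m\le X$ and $f(m)=0$ for $m>X$. By (2.1), (2.2) and the Cauchy–Schwarz inequality on dyadic intervals,
$$\bigl|\mathrm{Ex}[f(L)]-(1-\lambda)\bigr|\le\sum_{m>X}\frac{|M(m)|}{m^2}\ll\sum_{j\ge0}\Bigl(\frac{\log(2^jX)}{2^jX}\Bigr)^{1/2}\ll n^{-1/2}.$$
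By (2.3), the estimator
$$\hat\theta=1-\frac1n\sum_{i\,:\,L_i\le n\log n}M(L_i)$$
has risk at most $(\kappa+o(1))(\log n)/n$, uniformly in $G$. Together with (5.1), this proves (1.5).

We note finally that the loads need not be random. Let $R_n'$ be the minimax risk for estimating the average of $n$ arbitrary fixed loads in $(0,1)$. The bound (2.3), and hence both of our upper bounds, apply to $R_n'$ unchanged. The average of $n$ independent loads has variance at most $1/(4n)$, so $\sqrt{R_n}\le\sqrt{R_n'}+1/(2\sqrt n)$. Since $nR_n\to\infty$, formulas (1.3)–(1.5) hold for $R_n'$ as well.
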